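\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\sect}[1]{\bigskip\begin{center}\large\textbf{#1}\end{center}\medskip}
\newcommand{\subsect}[1]{\medskip\begin{center}\textbf{#1}\end{center}\smallskip}
\newcommand{\eop}{{\hfill $\Box$}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}

\title{How unstable can the regimes\\ of a stable switching system be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear switching system in $\re^d$, $d\ge 2$, whose switching intervals have lengths in a segment $[m,M]$, $0<m<M$, can be stable even if all its regimes are unstable. We find how far this effect extends when the regimes may follow one another in any order. Positive numbers $a_1,\ldots,a_n$ are the spectral abscissas of the regimes of some stable system if and only if there is a matrix of rank at most $d$ with diagonal entries $e^{Ma_j}$ and all other entries in $(-1,1)$. For $n=d+1$ and for $d=2$ we turn this into one explicit inequality. If $M\ge 2m$, then in every system all but $N$ of the upper bounds can be cancelled while the Lyapunov exponent grows by at most $a>0$. The optimal $N$ is identified and depends only on $d$ and $Ma$. For $M<2m$ and small $a$ there is no such $N$. Finally, among all systems with prescribed real parts of the eigenvalues, a diagonal one has the least Lyapunov exponent, up to an error that is logarithmic in the width of the spectrum and independent of the number of regimes.
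\end{abstract}

\sect{1. Introduction}

Under arbitrary switching, or under a guaranteed dwell time~\cite{CGPS}, the Lyapunov exponent of a linear system is at least the spectral abscissa of each of its matrices. This fails once the switching intervals are also bounded from above, because the system cannot remain in a bad regime. Sufficient conditions for stability in the presence of unstable regimes can be found in~\cite{KC,TA,XX}. Protasov and Kamalov~\cite{PK} characterized the stability of such systems by Lyapunov multinorms and gave an algorithm for the Lyapunov exponent. Della Rossa~\cite{DR} obtained converse Lyapunov theorems that also cover the nonlinear case.

Those works test a given system. We ask what the upper bounds can achieve at all. Can a stable system in the plane consist of a hundred unstable regimes, and how unstable may they be? What do the eigenvalues of the regimes still say about the Lyapunov exponent? To our knowledge these questions have not been considered.

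We study the system
$$
\dot x(t)\ =\ A(t)\,x(t),\qquad x(t)\in\re^d,\qquad A(t)\in\cA=\{A_1,\ldots,A_n\},
$$
with real matrices, $d\ge2$ and $n\ge 2$. Numbers $0<m<M<\infty$ are fixed throughout. A switching law is {\em admissible} if all its switching intervals have lengths in $[m,M]$ and consecutive intervals carry regimes with different indices. As in~\cite{PK}, we call $S=\{\cA,m,M\}$ a {\em restricted system}. Its {\em Lyapunov exponent} $\sigma(S)$ is the infimum of those $\alpha$ for which all trajectories satisfy $|x(t)|\le Ce^{\alpha t}|x(0)|$ with a common constant $C$. The system is {\em stable} if $\sigma(S)<0$. The {\em spectral abscissa} $\sigma(A)$ of a matrix is the largest real part of its eigenvalues.

Two simple facts will be used without comment. Any two or more regimes of a stable system form a stable system. The {\em shift} $A_j\mapsto A_j-\alpha I$ of all regimes subtracts $\alpha$ from $\sigma(S)$.

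\smallskip
\noindent\textbf{Problem 1.} {\em Which spectra can the regimes of a stable restricted system have?}

\smallskip
\noindent\textbf{Problem 2.} {\em For how many regimes must the upper bound be kept, if the Lyapunov exponent is allowed to grow by a given amount?}
\smallskip

Our approach starts from a Lyapunov multinorm and measures how far the unit ball of one of its norms sticks out of the convex hull of the other balls. An upper bound matters only for a regime whose ball sticks out substantially, and in $\re^d$ only boundedly many balls can do so. For spectral abscissas this argument loses nothing: every configuration it allows is realized by regimes that act almost as projectors.

In Section~2 we solve Problem~1 for the spectral abscissas. It is equivalent to a weighted form of the problem of approximating the identity matrix entrywise by matrices of low rank~\cite{Al,BC,Me,Pin}. We make the answer explicit for $d+1$ regimes and for any number of unstable regimes in the plane. For unstable regimes in higher dimensions we give an explicit condition that is necessary and sufficient up to a factor $C^d$. Section~3 solves Problem~2 for $M\ge 2m$ and shows that this assumption cannot be weakened. Section~4 takes all the eigenvalues into account and solves Problem~1 up to a logarithmic error. The theorems are proved in Section~5.

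\sect{2. Spectral abscissas of the regimes}

\subsect{2.1. The criterion}

\begin{defi}
A tuple of real numbers $(a_1,\ldots,a_n)$ is {\em realizable} in $\re^d$ if there is a stable restricted system in $\re^d$ with $\sigma(A_j)=a_j$ for all $j$.
\end{defi}

The infimum of $\sigma(S)$ over all systems with $\sigma(A_j)=a_j$ equals the infimum of those $\alpha$ for which $(a_1-\alpha,\ldots,a_n-\alpha)$ is realizable. So a description of realizable tuples gives the best lower bound for the Lyapunov exponent in terms of the abscissas. Put
$$
w(a)\ =\ \max\,\{e^{ma},\,e^{Ma}\},\qquad w_j=w(a_j).
$$

\begin{theorem}\label{th.crit}
A tuple $(a_1,\ldots,a_n)$ is realizable in $\re^d$ if and only if there is a real $n\times n$ matrix $G$ such that
\begin{equation}\label{eq.G}
{\rm rank}\,G\le d,\qquad G_{jj}=w_j,\qquad |G_{ji}|<1\quad (i\ne j).
\end{equation}
\end{theorem}

The proof is in Section~5.2. Note that for positive $a_j$ the answer does not depend on the dwell time $m$. For $n\le d$ every tuple is realizable, since $G$ can be diagonal. The first restriction appears for $d+1$ regimes.

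\begin{cor}\label{c.d1}
A tuple $(a_1,\ldots,a_{d+1})$ is realizable in $\re^d$ if and only if
\begin{equation}\label{eq.d1}
\sum_{j=1}^{d+1}\frac1{1+w_j}\ >\ 1 .
\end{equation}
Every restricted system with $n>d$ and $\sigma(A_1)\ge\cdots\ge\sigma(A_n)$ satisfies
$$
\sigma(S)\ \ge\ \sigma(A_{d+1})-\frac{\ln d}{M}\,,
$$
and $\ln d$ cannot be replaced by a smaller constant.
\end{cor}

{\tt Proof.} The computation is that of Ostrowski's classical nonsingularity test. Let $G$ satisfy~(\ref{eq.G}), and let $q<1$ be the largest modulus of its off-diagonal entries. Take $y$ with $Gy=0$ and $\sum|y_j|=1$. Then $w_j|y_j|\le q(1-|y_j|)$, so $|y_j|\le \frac q{q+w_j}<\frac1{1+w_j}$. Summing gives~(\ref{eq.d1}). Conversely, (\ref{eq.d1}) yields $q\in(0,1)$ for which the numbers $y_j=\frac q{q+w_j}$ sum to one. The matrix with diagonal $w_j$ and all other entries $-q$ annihilates $y$.

By~(\ref{eq.d1}), a stable system cannot have $d+1$ regimes with $w_j\ge d$. Applying this after a shift by an arbitrary $\alpha>\sigma(S)$ proves the inequality. It is sharp because $d+1$ equal positive numbers less than $M^{-1}\ln d$ satisfy~(\ref{eq.d1}).
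\eop

\begin{ex}
{\em The matrices ${\rm diag}(1,-3)$ and ${\rm diag}(-3,1)$ form a stable system for $[m,M]=[1,2]$, see \cite[Example~1]{PK}. By~(\ref{eq.d1}), a third regime $A_3$ can preserve stability only if $\sigma(A_3)<\ln\frac{2}{e^2-1}=-1.16\ldots$ Thus even a Hurwitz matrix with abscissa $-1$ destroys stability, whatever its eigenvectors are.}
\end{ex}

\subsect{2.2. How many regimes can be unstable?}

In the plane the criterion can be resolved for any number of unstable regimes.

\begin{theorem}\label{th.plane}
Let $n\ge3$ and $a_1\ge\cdots\ge a_n>0$. Put $\varphi_{ij}=\arccos e^{-M(a_i+a_j)/2}$. The tuple $(a_1,\ldots,a_n)$ is realizable in $\re^2$ if and only if
\begin{equation}\label{eq.plane}
\varphi_{1,2}\ +\ \varphi_{n-1,n}\ +\ \sum_{j=1}^{n-2}\varphi_{j,j+2}\ <\ \pi .
\end{equation}
\end{theorem}

For equal abscissas this reads $e^{Ma}\cos\frac\pi n<1$. The matrix problem in that case was solved in~\cite{Bh} by a different method. In particular, a stable planar system with a hundred regimes of abscissa $a>0$ exists precisely when $Ma<-\ln\cos\frac{\pi}{100}\approx 4.9\cdot10^{-4}$.

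In every dimension the unstable regimes draw on a common budget.

\begin{theorem}\label{th.sum}
Let all $a_j$ be positive, and put
$$
W\ =\ \sum_{j=1}^n\bigl(1-e^{-2Ma_j}\bigr)^{(d-1)/2}.
$$
If $W\le1$, then $(a_1,\ldots,a_n)$ is realizable in $\re^d$. If it is realizable in $\re^d$, then $W\le C^d$, where $C$ is an absolute constant.
\end{theorem}

Both theorems are proved in Section~5.3. For $\lambda>1$, let $N(d,\lambda)$ be the largest size of a real square matrix of rank at most $d$ whose diagonal entries equal $\lambda$ and whose other entries lie in $(-1,1)$. A diagonal entry larger than $\lambda$ can be reduced to $\lambda$ by scaling its row. The results above therefore give the following.

\begin{cor}\label{c.N}
For $a>0$, the largest possible number of regimes with $\sigma(A_j)\ge a$ in a stable restricted system in $\re^d$ is $N(d,e^{Ma})$. We have $N(d,\lambda)=d$ exactly when $\lambda\ge d$. The number $N(2,\lambda)$ is the largest integer less than $\pi/\arccos\lambda^{-1}$. In general,
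$$
\bigl\lfloor(1-\lambda^{-2})^{-(d-1)/2}\bigr\rfloor\ \le\ N(d,\lambda)\ \le\ C^d\,(1-\lambda^{-2})^{-(d-1)/2}.
$$
\end{cor}

We do not compute $N(d,\lambda)$ for all $d$ and $\lambda$. This is the approximation problem mentioned in the Introduction, and by Theorem~\ref{th.crit} every estimate for it, such as those in~\cite{Al,BC}, is also an estimate for switching systems.

\sect{3. How many upper bounds are needed?}

For $J\subset\{1,\ldots,n\}$, let $S_J$ be the system in which the upper bound is kept only for the regimes from $J$. The other regimes may act for any time not less than $m$, or forever. Clearly $\sigma(S_J)\ge\sigma(S)$.

By \cite[Theorem~5]{PK} and~\cite{KP}, in a system of Hurwitz matrices the upper bound of a regime can be cancelled without loss of stability if $M-m$ is a cut tail point of its matrix. The next theorem makes no assumption on the matrices. It allows a prescribed increase of the exponent and a number of exceptional regimes that does not depend on $n$.

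\begin{theorem}\label{th.cancel}
\textbf{a)} Let $M\ge2m$ and $a>0$. For every restricted system $S$ in $\re^d$ there is a set $J$ of at most $N(d,e^{Ma})$ regimes such that
$$
\sigma(S_J)\ \le\ \sigma(S)+a .
$$
The number $N(d,e^{Ma})$ cannot be reduced.

\smallskip
\noindent\textbf{b)} Let $M<2m$. There is $a>0$ such that, for every $n$, some stable restricted system of $n$ Hurwitz matrices in $\re^d$ has $\sigma(S_J)>a$ for all $J$ with fewer than $n-1$ elements.
\end{theorem}

The proof is in Section~5.2. For instance, if $M\ge2m$, one can always cancel all but $d$ upper bounds at the cost of $M^{-1}\ln d$ in the exponent. The proof reads the set $J$ off a Lyapunov multinorm.

\sect{4. The whole spectra of the regimes}

\subsect{4.1. Independence of invariant subspaces}

For a real square matrix $U$, let $\cP_U$ be the space of quasipolynomials spanned by the entries of $e^{tU}$. Put
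$$
\theta(U)\ =\ \max\,\bigl\{\,|p(0)|\ :\ p\in\cP_U,\ \ \|p\|_{C[m,M]}\le1\,\bigr\}.
$$
This number is positive and finite. For a $1\times1$ matrix $U=(a)$ it equals $1/w(a)$, so the following theorem extends~(\ref{eq.d1}).

\begin{theorem}\label{th.indep}
Let $U_1,\ldots,U_n$ be real square matrices of sizes $k_1,\ldots,k_n\ge1$, and let $\theta_j=\theta(U_j)$. Consider stable restricted systems, of any dimension, in which each $A_j$ has an invariant subspace $E_j$ with $A_j|_{E_j}$ similar to $U_j$. If
\begin{equation}\label{eq.theta}
\sum_{j=1}^n\frac{\theta_j}{1+\theta_j}\ \le\ 1,
\end{equation}
then in every such system the sum $E_1+\cdots+E_n$ is direct. If~(\ref{eq.theta}) fails, then there is such a system of dimension $k_1+\cdots+k_n-1$.
\end{theorem}

The proof is in Section~5.4. If several nonzero subspaces of $\re^d$ have total dimension greater than $d$, then so does some subfamily of at most $d+1$ of them. Hence Theorem~\ref{th.indep} implies:

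\smallskip
\noindent $(*)$ {\em If invariant subspaces $E_j$ of different regimes of a stable system in $\re^d$ all satisfy $\theta(A_j|_{E_j})\le1/d$, then $\sum\dim E_j\le d$.}
\smallskip

To estimate $\theta$ we use the continuous form of Tur\'an's first main theorem.

\smallskip
\noindent\textbf{Theorem A}~\cite{Tu}. {\em Let $p$ be a linear combination of $k$ functions $e^{\lambda t}$ with ${\rm Re}\,\lambda\ge0$, and let $0<u<v$. Then $|p(0)|\le\bigl(\frac{2ev}{v-u}\bigr)^k\,\|p\|_{C[u,v]}$.}
\smallskip

By passing to the limit, this also holds for multiple exponents counted with multiplicity. Let $U$ have size at most $d$, let all its eigenvalues have real parts at least $b$, and let $0<\eta\le M-m$. Apply Theorem~A to $e^{-bt}p(t)$, on $[M-\eta,M]$ if $b\ge0$ and on $[m,m+\eta]$ if $b<0$. This gives
\begin{equation}\label{eq.turan}
\theta(U)\ \le\ \Bigl(\frac{2eM}{\eta}\Bigr)^{d}\ \frac{e^{\eta|b|}}{w(b)}\,.
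\end{equation}

By Corollary~\ref{c.d1}, at most $d$ {\em regimes} have abscissa greater than $\sigma(S)+M^{-1}\ln d$. For {\em eigenvalues} the corresponding distance is linear in $d$.

\begin{cor}\label{c.eig}
Put $\Lambda=\frac dM\ln\frac{16M}{M-m}$. The matrices of a restricted system in $\re^d$ have altogether at most $d$ eigenvalues, counted with multiplicity, with real parts greater than $\sigma(S)+2\Lambda$. For all $d\ge3$, $m$ and $M$, this becomes false if $2\Lambda$ is replaced by $\Lambda/16$.
\end{cor}

{\tt Proof.} After a shift, $S$ is stable and the eigenvalues in question have real parts at least $2\Lambda$. Apply~(\ref{eq.turan}) to the corresponding spectral subspaces, with $b=2\Lambda$ and $\eta=\frac{M-m}2$. Since $M-\eta\ge M/2$, we get $\theta\le(e/4)^d\le1/d$, and $(*)$ applies.

For the second claim put $k=\lfloor\frac{d+1}2\rfloor$, $a=\Lambda/16$ and $L=\frac1m\ln\frac M{M-m}$. We have $k-1\ge d/4$ and $ML\ge\max\{1,\ln\frac M{M-m}\}>\frac14\ln\frac{16M}{M-m}$. Hence $a<(k-1)L$. On $[m,M]$ we have $1-t/M\le e^{-Lt}$, so the function $p(t)=e^{at}(1-t/M)^{k-1}$ satisfies $\|p\|_{C[m,M]}<1=p(0)$. Thus the Jordan block of size $k$ with eigenvalue $a$ has $\theta>1$. Theorem~\ref{th.indep}, applied to two such blocks, gives a stable system in $\re^{2k-1}$ with $2k$ eigenvalues equal to $a$. This settles odd $d$. For even $d$, take the direct sum with a stable scalar system of two regimes $a$ and $-\kappa$, where $m\kappa>Ma$.
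\eop

\subsect{4.2. Diagonal systems are almost the most stable ones}

Let $D$ be a restricted system of real diagonal matrices $D_1,\ldots,D_n$. Let $\beta_k'\ge\beta_k''$ be the two largest of their entries in position $k$. Then
\begin{equation}\label{eq.diag}
\sigma(D)\ =\ \max_{1\le k\le d}\ \frac{M\beta_k'+m\beta_k''}{M+m}\,.
\end{equation}
Indeed, the $k$th fraction is the growth rate of the $k$th coordinate under a periodic law. After a shift by this number, at most one regime increases that coordinate, and each such increase is undone on the next interval.

\begin{theorem}\label{th.diag}
Let $S$ be a restricted system in $\re^d$, and let $R$ be the difference between the largest and the smallest real part of all eigenvalues of $A_1,\ldots,A_n$. The real parts of the eigenvalues of each $A_j$ can be arranged in a diagonal matrix $D_j$ so that
$$
\sigma(D)\ \le\ \sigma(S)+\Delta,\qquad \Delta\ =\ \frac{3d}M\,\ln\Bigl(2eM\Bigl(\frac Rd+\frac1{M-m}\Bigr)\Bigr).
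$$
\end{theorem}

The proof is in Section~5.4. Thus the infimum of the Lyapunov exponents compatible with given real parts lies in $[\sigma_0-\Delta,\sigma_0]$, where $\sigma_0$ is the minimum of~(\ref{eq.diag}) over all arrangements. If $[m,M]$ is replaced by $[\tau m,\tau M]$ with $\tau\to\infty$, then $\sigma_0$ is unchanged and $\Delta=O(\tau^{-1}\ln\tau)$. The next example shows that the order $\frac dM\ln R$ of the error is optimal as $R\to\infty$.

\begin{ex}
{\em Identify $\re^d$ with the polynomials of degree less than $d$. Put $x(t)=(1-t/M)^{d-1}$ and define the projector $Qy=y(0)\,x$. For large $a$, let
$$
A_1=aI+\frac{d}{dt}\,,\qquad A_2=bQ-\frac{2aM}{m}\,(I-Q).
$$
We have $Qe^{tA_1}Q=e^{at}x(t)\,Q$, and $0\le e^{at}x(t)\le c\,a^{1-d}e^{aM}$ on $[m,M]$, where $c=\bigl(\frac{d-1}{eM}\bigr)^{d-1}$. Define $b<0$ by $c\,a^{1-d}e^{aM+bm}=\frac12$. For $\Pi=e^{sA_2}e^{tA_1}$ with $s,t\in[m,M]$, we obtain
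$$
|Q\Pi y|\le\tfrac12|Qy|+O(a^{d-1})\,|y-Qy|,\qquad |\Pi y-Q\Pi y|\le O(e^{-aM})\,|y| .
$$
So all these $\Pi$ have norm at most $\frac12+o(1)$ with respect to $|Qy|+a^d|y-Qy|$, and the system is stable for large $a$. Here $R=a(1+2M/m)$. Every diagonal arrangement has a position containing $a$ and $b$, so
$$
\sigma(D)\ \ge\ \frac{Ma+mb}{M+m}\ =\ \frac{d-1}{M+m}\,\ln R-O(1).
$$
}
\end{ex}

\sect{5. Proofs of the main theorems}

\subsect{5.1. Preliminary results. Protrusions and projectors}

We use the multinorm criterion of Protasov and Kamalov in the following form.

\smallskip
\noindent\textbf{Theorem B}~\cite{PK}. {\em A restricted system is stable if and only if there are norms $f_1,\ldots,f_n$ and a number $q\in(0,1)$ such that}
\begin{equation}\label{eq.multi}
f_j(e^{tA_j}x)\ \le\ q\,f_i(x),\qquad x\in\re^d,\quad i\ne j,\quad t\in[m,M].
\end{equation}

We recall the argument. Under~(\ref{eq.multi}) a trajectory is $O(q^k)$ after $k$ intervals, which last at most $kM$. Conversely, take $\alpha\in(\sigma(S),0)$ and $q=e^{\alpha m}$. Put $f_i(x)=\sup q^{-k}|\Pi x|$, where $k\ge0$ and $\Pi$ runs over the transition matrices of the first $k$ intervals of admissible laws not starting with regime $i$.

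Fix such norms, and let $\cB_i$ be the unit ball of $f_i$. Let $g_j$ be the norm whose unit ball is the convex hull of $\bigcup_{i\ne j}\cB_i$. By~(\ref{eq.multi}) and convexity,
\begin{equation}\label{eq.g}
g_j\le f_i\quad(i\ne j),\qquad\quad f_j(e^{tA_j}x)\le q\,g_j(x)\quad (t\in[m,M]).
\end{equation}

\begin{defi}
The {\em protrusion} of the $j$th regime is $c_j=\max_{x\in\cB_j}g_j(x)$.
\end{defi}

\begin{lemma}\label{l.prot}
\textbf{a)} For $t\in[m,M]$ we have $f_j(e^{tA_j}x)\le qc_j\,f_j(x)$. Consequently, $w(\sigma(A_j))\le qc_j$.

\noindent\textbf{b)} Let $0<\lambda_j\le qc_j$ for all $j$ in some set $J$. Then there is a matrix $(G_{ji})_{j,i\in J}$ of rank at most $d$ with $G_{jj}=\lambda_j$ and $|G_{ji}|\le q$ for $i\ne j$.
\end{lemma}

{\tt Proof.} a) The first claim follows from~(\ref{eq.g}) and $g_j\le c_jf_j$. It implies that the spectral radius $e^{t\sigma(A_j)}$ of $e^{tA_j}$ is at most $qc_j$ for $t=m$ and for $t=M$.

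b) Take $x_j\in\cB_j$ with $g_j(x_j)=c_j$, and a linear functional $\ell_j$ with $|\ell_j|\le g_j$ and $\ell_j(x_j)=c_j$. For $i\ne j$ we have $|\ell_j(x_i)|\le g_j(x_i)\le f_i(x_i)\le1$. Put $G_{ji}=\lambda_j\,\ell_j(x_i)/c_j$.
\eop

The next lemma produces stable systems.

\begin{lemma}\label{l.proj}
Let $Q_j$ be a projector onto a subspace $E_j$, let $U_j$ be an operator on $E_j$, and let $\nu_j$ be a norm on $E_j$, for $j=1,\ldots,n$. Suppose that for some $q\in(0,1)$,
\begin{equation}\label{eq.proj}
\nu_j(e^{tU_j}Q_jz)\ \le\ q\,\nu_i(z),\qquad z\in E_i,\quad i\ne j,\quad t\in[m,M].
\end{equation}
Then the matrices $A_j=U_jQ_j-\kappa(I-Q_j)$ form a stable system for all sufficiently large $\kappa$.
\end{lemma}

{\tt Proof.} Choose $H>0$ so that $\nu_j(e^{tU_j}Q_jy)\le qH|y|$ for all $j$, all $y$ and all $t\in[m,M]$. Put $f_j(y)=\nu_j(Q_jy)+H|y-Q_jy|$. We have $e^{tA_j}=e^{tU_j}Q_j+e^{-\kappa t}(I-Q_j)$. Writing $y=Q_iy+(y-Q_iy)$, we obtain for $i\ne j$
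$$
f_j(e^{tA_j}y)\ \le\ q\,f_i(y)+He^{-\kappa m}|y-Q_jy| .
$$
For large $\kappa$ this is at most $\frac{1+q}2f_i(y)$, and Theorem~B applies.
\eop

\subsect{5.2. Proofs of Theorems~\ref{th.crit} and~\ref{th.cancel}}

{\tt Proof of Theorem~\ref{th.crit}.} Necessity follows from Lemma~\ref{l.prot} with $\lambda_j=w_j$. Conversely, let $G$ satisfy~(\ref{eq.G}). Write $G_{ji}=(p_j,x_i)$ with $p_j,x_i\in\re^d$. Apply Lemma~\ref{l.proj} with
$$
E_j=\re x_j,\qquad Q_jy=w_j^{-1}(p_j,y)\,x_j,\qquad U_j=a_jI,\qquad \nu_j(sx_j)=|s| .
$$
Condition~(\ref{eq.proj}) holds, because $\nu_j(e^{tU_j}Q_jx_i)=e^{ta_j}w_j^{-1}|G_{ji}|\le|G_{ji}|<1$. For large $\kappa$ the system is stable and $\sigma(A_j)=a_j$.
\eop

{\tt Proof of Theorem~\ref{th.cancel}.} a) It suffices to find, for a stable $S$, a set $J$ of the required size with $\sigma(S_J)\le a$. The general case follows by shifting by $\alpha\downarrow\sigma(S)$, since there are only finitely many sets $J$.

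Put $\lambda=e^{Ma}$ and $J=\{j:\ qc_j\ge\lambda\}$. By Lemma~\ref{l.prot}\,b), $|J|\le N(d,\lambda)$. Let $j\notin J$, $t\ge m$ and $k=\lceil t/M\rceil$. Then $t/k\in[m,M]$: this is clear for $k=1$, and for $k\ge2$ we have $t/k>M/2\ge m$. Split the interval into $k$ equal parts. Use~(\ref{eq.multi}) on the first part and Lemma~\ref{l.prot}\,a) on the others. For $i\ne j$ this gives
$$
f_j(e^{tA_j}x)\ \le\ \lambda^{k-1}f_i(x)\ \le\ e^{at}f_i(x).
$$
For $j\in J$ and $t\in[m,M]$, the same final bound holds by~(\ref{eq.multi}). Multiply these estimates along a trajectory of $S_J$. A last incomplete interval shorter than $m$ contributes only a bounded factor. Hence $\sigma(S_J)\le a$.

By Theorem~\ref{th.crit}, there is a stable system of $N(d,\lambda)$ regimes, all with abscissa $a$. If any of its upper bounds is cancelled, then $\sigma(S_J)\ge a>\sigma(S)+a$. So the number $N(d,\lambda)$ is optimal.

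\smallskip
b) We may take $d=2$, since a block $-I$ can be appended to all matrices. Choose $T\in(M,2m)$ and put
$$
A=\frac1{2T}\begin{pmatrix}-1&2\\0&-1\end{pmatrix},\qquad x=\begin{pmatrix}1\\1\end{pmatrix},\qquad \ell(y)=y_1,\qquad Qy=\ell(y)\,x .
$$
The function $p(t)=\ell(e^{tA}x)=(1+t/T)\,e^{-t/(2T)}$ increases from $1$ on $[0,T]$ and then decreases to zero. Let $h$ be its maximum on $\Omega=[m,M]\cup[2m,\infty)$. Then $1<h<p(T)$, so there is $b<0$ with $e^{mb}h<1<e^{mb}p(T)$. For $q<1$ close to one, the formula
$$
\nu(y)\ =\ e^{mb}\sup\,\bigl\{\,q^{-k-1}|\ell(e^{sA}y)|\ :\ k=0,1,2,\ldots,\ \ km\le s\le kM\,\bigr\}
$$
defines a norm on $\re^2$. For $t\in[m,M]$ it satisfies
$$
\nu(e^{tA}y)\le q\,\nu(y),\qquad e^{tb}|\ell(y)|\le q\,\nu(y),\qquad \nu(e^{tA}x)\le e^{mb}\sup_{s\in\Omega}q^{-s/m}p(s).
$$
The last bound tends to $e^{mb}h<1$ as $q\to1$, so we can fix $q$ for which it is at most $q$.

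These three inequalities are condition~(\ref{eq.proj}) for the following data. For $j<n$ take $Q_j=I$, $U_j=A$, $\nu_j=\nu$. For $j=n$ take $Q_n=Q$, $U_n=bI$, $\nu_n(sx)=|s|$. Hence the Hurwitz matrices $A_1=\cdots=A_{n-1}=A$ and $A_n=bQ-\kappa(I-Q)$ form a stable system for large $\kappa$. Only two kinds of regimes occur, so $\kappa$ can be chosen independently of $n$.

As $\kappa\to\infty$, the spectral radius of $e^{mA_n}e^{TA}$ tends to $e^{mb}p(T)>1$. Fix a large $\kappa$ and $a>0$ for which it exceeds $e^{a(m+T)}$. If $|J|<n-1$, then some $j<n$ is not in $J$. The periodic law that uses $A_j$ for time $T$ and $A_n$ for time $m$ shows that $\sigma(S_J)>a$. Both this inequality and stability survive small perturbations, so the matrices can also be made pairwise distinct.
\eop

\subsect{5.3. Proofs of Theorems~\ref{th.plane} and~\ref{th.sum}}

The pattern of indices in~(\ref{eq.plane}) comes from Supnick's theorem on the travelling salesman problem.

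\smallskip
\noindent\textbf{Theorem C}~\cite{Su}, see also~\cite{BD}. {\em Let a symmetric $n\times n$ matrix satisfy $\varphi_{ik}+\varphi_{jl}\le\varphi_{il}+\varphi_{jk}$ whenever $i<j$ and $k<l$. Then $1,3,5,\ldots,6,4,2$ is a shortest closed tour through $1,\ldots,n$ for the edge lengths $\varphi_{ij}$.}
\medskip

{\tt Proof of Theorem~\ref{th.plane}.} The function $\arccos e^{-s}$ is concave for $s>0$, and the $a_j$ are ordered. So our numbers $\varphi_{ij}$ satisfy the assumption of Theorem~C, and the left side of~(\ref{eq.plane}) is the length of a shortest tour. By Theorem~\ref{th.crit}, it remains to prove that a matrix~(\ref{eq.G}) with $d=2$ exists if and only if some tour is shorter than $\pi$. From now on we renumber the regimes freely. Note that $\cos\varphi_{ij}=(w_iw_j)^{-1/2}$.

\smallskip
{\em Sufficiency.} Let $e_0,\ldots,e_n$ be an orthonormal system. For $i\ne j$, the number $\varphi_{ij}$ is the angle between the $i$th and the $j$th of the unit vectors $w_k^{-1/2}e_0+(1-w_k^{-1})^{1/2}e_k$. So these numbers obey the triangle inequality.

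Suppose the tour $1,2,\ldots,n$ is shorter than $\pi$. Draw $n$ lines through the origin of the plane, in this cyclic order, so that each gap between neighbours exceeds the corresponding $\varphi_{j,j+1}$. Let $u_j$ be their unit direction vectors. By the triangle inequality, both angles between the lines $i$ and $j$ exceed $\varphi_{ij}$. Hence $|(u_i,u_j)|<(w_iw_j)^{-1/2}$, and the Gram matrix of the vectors $\sqrt{w_j}\,u_j$ satisfies~(\ref{eq.G}).

\smallskip
{\em Necessity.} Let $G_{ji}=(p_j,x_i)$ with $p_j,x_i\in\re^2$. The vectors $x_j$ are nonzero. No two are collinear, since $x_i=sx_j$ with $|s|\ge1$ would give $|G_{ji}|\ge w_j>1$. After changing the signs of some pairs $x_j,p_j$ and renumbering, the polar angles of $x_1,\ldots,x_n$ increase within $[0,\pi)$. Put $x_{j+n}=-x_j$, and extend $w_j$ and $\varphi_{ij}$ periodically. The numbers
$$
b_j=\frac1{\det(x_j,x_{j+1})}\,,\qquad r_j=b_{j-1}b_j\det(x_{j-1},x_{j+1})
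$$
are positive and $n$-periodic. By Cramer's rule,
\begin{equation}\label{eq.rec}
r_jx_j\ =\ b_{j-1}x_{j-1}+b_jx_{j+1}.
\end{equation}
Taking the scalar product with $p_j$ gives $r_jw_j<b_{j-1}+b_j$. Therefore
\begin{equation}\label{eq.rw}
\sum_{j=1}^nr_jw_j\ <\ 2\sum_{j=1}^nb_j .
\end{equation}

We claim that the quadratic form
$$
F(z)\ =\ \sum_{j=1}^n\bigl(r_jz_j^2-2b_jz_jz_{j+1}\bigr)
$$
is nonnegative on real sequences with $z_{j+n}=-z_j$. By~(\ref{eq.rec}), every sequence $(p,x_j)$ with $p\in\re^2$ lies in its kernel. Subtracting such a sequence, we may assume $z_0=z_n=0$. The numbers $s_j=\det(x_0,x_j)$ satisfy the recurrence~(\ref{eq.rec}), vanish for $j=0,n$, and are positive for $0<j<n$. Comparing coefficients gives
$$
F(z)\ =\ \sum_{j=1}^{n-2}b_js_js_{j+1}\Bigl(\frac{z_j}{s_j}-\frac{z_{j+1}}{s_{j+1}}\Bigr)^2\ \ge\ 0,
$$
which proves the claim.

Suppose that $\sum_{j=1}^n\varphi_{j,j+1}\ge\pi$. Then there are numbers $\psi_j$ with $\psi_{j+n}=\psi_j+\pi$ and $0\le\psi_{j+1}-\psi_j\le\varphi_{j,j+1}$. Add the inequalities $F\ge0$ for the sequences $\sqrt{w_j}\cos\psi_j$ and $\sqrt{w_j}\sin\psi_j$:
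$$
\sum_{j=1}^nr_jw_j\ \ge\ 2\sum_{j=1}^nb_j\sqrt{w_jw_{j+1}}\,\cos(\psi_{j+1}-\psi_j)\ \ge\ 2\sum_{j=1}^nb_j .
$$
This contradicts~(\ref{eq.rw}). So the tour $1,\ldots,n$ is shorter than $\pi$.
\eop

For Theorem~\ref{th.sum} we separate boundary points of a convex body by adding their normals to them. This device comes from the approximation of convex bodies by polytopes~\cite{Du,NNR}. We combine it with Milman's theorem, in which $K^\circ$ denotes the polar body.

\smallskip
\noindent\textbf{Theorem D}~\cite{Mi}, see also \cite[Chapter~7]{Pis}. {\em There is an absolute constant $C_0$ such that every origin-symmetric convex body in $\re^d$ has a nondegenerate linear image $K$ for which each of $K$ and $K^\circ$ can be covered by at most $C_0^d$ Euclidean unit balls.}
\medskip

{\tt Proof of Theorem~\ref{th.sum}.} Put $\delta_j=1-w_j^{-2}$. For a unit vector $u$ and $w>1$, put $\rho=(1-w^{-2})^{1/2}$. The normalized measure of the set of unit vectors $v$ with $|(u,v)|\ge1/w$ is
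$$
\int_0^\rho\frac{s^{d-2}\,ds}{\sqrt{1-s^2}}\ \Big/\int_0^1\frac{s^{d-2}\,ds}{\sqrt{1-s^2}}\ \le\ \rho^{d-1},
$$
as the substitution $s\mapsto\rho s$ shows. Let $W\le1$ and $w_1\ge\cdots\ge w_n$. Since $\sum_{i<j}\delta_i^{(d-1)/2}<1$, we can successively choose unit vectors $u_j$ with $|(u_i,u_j)|<1/w_i$ for all $i<j$. The Gram matrix of the vectors $\sqrt{w_j}\,u_j$ satisfies~(\ref{eq.G}).

Conversely, let $G$ satisfy~(\ref{eq.G}). Dividing its rows by $w_j$ and factorizing, we obtain $x_j,p_j\in\re^d$ with
$$
(p_j,x_j)=1,\qquad |(p_j,x_i)|\le w_j^{-1}\le1-\delta_j/2\quad(i\ne j).
$$
Let $K$ be the intersection of the strips $|(p_j,x)|\le1$ with a ball centred at zero that contains all $x_j$. Then $x_j\in K$ and $p_j\in K^\circ$. Apply a linear map to $K$ and the $x_j$, and its inverse transpose to the $p_j$, so that $K$ is as in Theorem~D.

Put $v_j=x_j+p_j$. The inequality $|x+p|^2\ge4(x,p)$ gives $|v_j|\ge2$. For $i\ne j$ and $s,t\in[\frac12,1]$ it also gives
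\begin{align*}
|tv_i-sv_j|^2\ &\ge\ 4\,(tx_i-sx_j,\ tp_i-sp_j)\\
&\ge\ 4(t-s)^2+2ts\,(\delta_i+\delta_j)\ \ge\ \tfrac14\bigl(\sqrt{\delta_i}+\sqrt{\delta_j}\,\bigr)^2 .
\end{align*}
Hence the open neighbourhoods of radii $\frac12\sqrt{\delta_j}$ of the segments $[\frac12v_j,v_j]$ are disjoint. The $j$th of them has volume at least $\omega_{d-1}2^{1-d}\delta_j^{(d-1)/2}$, where $\omega_k$ is the volume of the unit ball in $\re^k$. The segments lie in $K+K^\circ$, so the union of the neighbourhoods is covered by at most $C_0^{2d}$ balls of radius $3$. Since $\omega_d\le2\omega_{d-1}$, comparing volumes yields $W\le(6C_0^2)^d$.
\eop

\subsect{5.4. Proofs of Theorems~\ref{th.indep} and~\ref{th.diag}}

{\tt Proof of Theorem~\ref{th.indep}.} Let the system be stable, with norms as in~(\ref{eq.g}). For $x\in E_j$, take a functional $\ell$ with $|\ell|\le f_j$ and $\ell(x)=f_j(x)$. The function $\ell(e^{tA_j}x)$ belongs to $\cP_{U_j}$, and its modulus on $[m,M]$ is at most $q\,g_j(x)$. Therefore
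$$
f_j(x)\ \le\ q\,\theta_j\,g_j(x),\qquad x\in E_j .
$$
Suppose that $\sum x_j=0$, where $x_j\in E_j$ are not all zero. Normalize so that the numbers $y_j=f_j(x_j)$ sum to one. By~(\ref{eq.g}), $g_j(x_j)\le\sum_{i\ne j}f_i(x_i)=1-y_j$. Hence
$$
y_j\ \le\ \frac{q\theta_j}{1+q\theta_j}\ <\ \frac{\theta_j}{1+\theta_j}\,.
$$
Summing over $j$ shows that~(\ref{eq.theta}) fails. This proves the first claim.

Now assume that~(\ref{eq.theta}) fails. Then there are $y_j>0$ with $\sum y_j=1$ and $r_j:=\frac{y_j}{1-y_j}<\theta_j$. Let $U_j$ act on $E_j=\re^{k_j}$, and choose $x_j\in E_j$ whose minimal polynomial is that of $U_j$. The functions $\ell(e^{tU_j}x_j)$ exhaust $\cP_{U_j}$, since both spaces have dimension equal to the degree of that polynomial. So there is a functional $\ell_j$ on $E_j$ such that
$$
\ell_j(x_j)=1,\qquad |\ell_j(e^{tU_j}x_j)|\le1/\theta_j\quad(t\in[m,M]).
$$
Let $V$ be the quotient of $E_1\oplus\cdots\oplus E_n$ by the line spanned by $v=\sum y_jx_j$. Since $n\ge2$, each $E_j$ embeds in $V$. Define $Q_j$ as the identity on $E_j$, and by $Q_jz=-r_j\ell_i(z)\,x_j$ for $z\in E_i$, $i\ne j$. Then $Q_jv=y_jx_j-r_j(1-y_j)x_j=0$. Thus $Q_j$ is a well-defined projector of $V$ onto $E_j$.

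Put $\nu_j(z)=|\ell_j(z)|+\varepsilon|z|$. For $z\in E_i$, $i\ne j$ and $t\in[m,M]$,
$$
\nu_j(e^{tU_j}Q_jz)\ \le\ r_j\bigl(\theta_j^{-1}+O(\varepsilon)\bigr)\,\nu_i(z).
$$
For small $\varepsilon>0$ this gives~(\ref{eq.proj}). Lemma~\ref{l.proj} provides a stable system in $V$ with $A_j|_{E_j}=U_j$.
\eop

{\tt Proof of Theorem~\ref{th.diag}.} A shift does not change $R$, and there are only finitely many arrangements. So it suffices to find, for a stable $S$, an arrangement with $\sigma(D)\le\Delta$. Put
$$
\eta=\Bigl(\frac Rd+\frac1{M-m}\Bigr)^{-1},\qquad Z=\Bigl(\frac{2eM}\eta\Bigr)^d .
$$
Then $\eta\le M-m$, $\ \eta R\le d$, $\ e^{M\Delta}=Z^3$, and $Z\ge(2e)^d\ge2de^d$. Let $E_j(b)$ be the spectral subspace of $A_j$ for the eigenvalues with real parts at least $b$.

List all real parts of eigenvalues of $A_1,\ldots,A_n$ that exceed $\Delta$, with multiplicities, as $\gamma_1\ge\cdots\ge\gamma_r$. If $r=0$, any arrangement works by~(\ref{eq.diag}). Let $r\ge1$. Stability gives $\det(e^{mA_2}e^{mA_1})<1$, so some eigenvalue has negative real part. Hence $\Delta<\gamma_k\le R$ for all $k$. By~(\ref{eq.turan}), on each nonzero subspace $E_j(\gamma_r)$ we have $\theta\le Ze^dZ^{-3}\le1/d$. Thus $r\le d$ by $(*)$.

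\smallskip
{\em The arrangement.} If $\gamma_k$ comes from $A_j$, put it in position $k$ of $D_j$. Fill the free positions of each $D_i$, from left to right, with the remaining real parts of the eigenvalues of $A_i$ in nondecreasing order. In a position $k>r$ all entries are at most $\Delta$. In a position $k\le r$, only $\gamma=\gamma_k$ exceeds $\Delta$. Let $\beta\le\Delta$ be the entry of another matrix $D_i$ in that position. By~(\ref{eq.diag}), it remains to prove
\begin{equation}\label{eq.goal}
M\gamma+m\beta\ \le\ (M+m)\,\Delta .
\end{equation}

{\em The dimension count.} Let $l\ge1$ be the number of terms among $\gamma_1,\ldots,\gamma_k$ that do not come from $A_i$. Position $k$ is the $l$th free position of $D_i$, so $\beta$ is the $l$th smallest real part for $A_i$. Therefore
$$
\dim E_i(\beta)\ \ge\ d-l+1\ \ge\ 1,\qquad\quad \sum_{j\ne i}\dim E_j(\gamma)\ \ge\ l .
$$
Choose at most $l\le d$ nonzero subspaces $E_j(\gamma)$, $j\ne i$, of total dimension at least $l$. Their sum with $E_i(\beta)$ is not direct. So~(\ref{eq.theta}) fails for these subspaces, which implies
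$$
\frac1{1+\theta_i}\ <\ \sum_j\theta_j\,,
$$
the sum being over the chosen $j\ne i$.

Put $b=\min\{\beta,0\}$. By~(\ref{eq.turan}), $\theta_j\le Ze^{-(M-\eta)\gamma}$ and $1+\theta_i\le2Ze^{-(m+\eta)b}$. Since $\gamma-b\le R$, we obtain
$$
e^{M\gamma+mb}\ <\ 2d\,Z^2e^{\eta(\gamma-b)}\ \le\ 2de^dZ^2\ \le\ Z^3\ =\ e^{M\Delta}.
$$
Together with $\beta\le b+\Delta$, this proves~(\ref{eq.goal}).
\eop

\end{document}
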